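# A Minimax Optimal Reduction for the Adversarial Bandit Problem with Multiple Plays and Structured Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial bandit problem in which the learner plays $m$ of $K$ arms per round, observes their gains, and competes with a structured set of $N$ experts. We show that, whatever the structure is, the problem splits into two classical ones: prediction with full information and the bandit problem with a single play. We give an efficient black-box reduction whose regret is at most a constant times the sum of the regrets in these two problems. We also prove the converse. For every set of admissible advice and every sufficiently long game, the minimax regret equals the sum of the two minimax regrets up to universal constant factors. In particular, the regret in $T$ rounds is at most a constant times the full-information regret plus $O(\sqrt{KT\ln N})$, an additive price that does not depend on $m$. The reduction carries over high-probability guarantees and works under any matroid constraint. As an application, we determine up to a logarithmic factor the minimax regret of tracking a pool of recurring $m$-arms.

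## I. Introduction

### A. Preliminaries

In the multi-armed bandit problem with multiple plays (MAB-MP), the learner selects $m$ distinct arms, called an $m$-arm, in each of $T$ rounds. It collects the sum of their gains and observes each of these gains separately (semi-bandit feedback). We measure its performance against $N$ experts, who recommend possibly randomized $m$-arms. Fixed $m$-arms, switching strategies and contextual policies are all examples of experts.

Vural, Gokcesu, Gokcesu and Kozat [1] observed that the number of experts is a poor measure of difficulty when $m>1$. If every expert is a sum of $m$ out of $N_r$ *underlying experts*, their algorithm *Exp4.MP* saves up to a factor $\sqrt m$ over the general bound of [2]. This leads to the question we address: **how does an arbitrary structure of the expert set determine the regret with multiple plays?**

We show that the structure matters only through two numbers. The first, $V_{\rm full}$, is the minimax regret when all gains are revealed. The second, $V_{\rm one}$, is the minimax regret of an ordinary single-play bandit with the same experts and the same total number $mT$ of plays. The minimax regret $V_{\rm semi}$ with multiple plays satisfies

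$$\tfrac16\,(V_{\rm full}+V_{\rm one})\;\le\;V_{\rm semi}\;\le\;3.2\,(V_{\rm full}+V_{\rm one}).\tag{1}$$

The upper bound holds for every structure and every horizon. The lower bound holds for every structure that does not change over time, once the horizon is large enough.

### B. Prior Art and Comparison

Against fixed $m$-arms, the minimax regret is $\Theta(\sqrt{mKT})$ for $m\le K/2$ [3], [4], and the case $m>K/2$ is settled in [5]. With expert advice, Kale et al. [2] obtained $O(\sqrt{mKT\ln N})$. Qin and Zhang [6] recently obtained this rate for realizable reward classes, with a matching worst-case lower bound in a model that allows arbitrary action sets. The closest work is [1], which gives $O(\sqrt{mKT\ln N_r})$ for underlying experts and $\tilde O(\sqrt{mSKT})$ for strategies with $S$ segments. The lower bounds in these works concern specially constructed instances, whereas (1) applies to each expert structure separately.

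Structure is much better understood with full information [7], [8] and with a single play [9], [10]. Our reduction makes such guarantees available for multiple plays, provided the single-play guarantee holds against adaptive adversaries.

Bounds that add a bandit term to a full-information term are known for specific algorithms competing with fixed actions. Examples are delayed bandits [11] and semi-bandits with feedback graphs [12], where negatively correlated rounding is essential. The reduction for delayed convex optimization in [13] asks its base learner to control the movement of its predictions. We require only regret bounds from our base learners.

Several of our tools come from elsewhere. Our rounding procedure adapts the exchange step of swap rounding [14] and of random-order contention resolution [15]. Our tolls are related to the distance penalty of Cutkosky and Orabona [16]. Our lower bound builds a regularizer from the value of a game, in the spirit of [17], [18], and uses the limit argument of Barles and Souganidis [19].

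### C. Contributions

- We introduce *Toll.MP*, which combines any full-information algorithm with any single-play algorithm. Their regrets add, up to constants (Theorem III.1).
- We prove that the reduction is minimax optimal up to a universal constant for every stationary expert structure in long games (Theorem III.2).
- We bound the price of semi-bandit feedback by an additive term that does not depend on $m$ (Corollary III.1). This contains the rates of [1] and [2], and can be polynomially smaller than both.
- We show that tracking $S$ segments drawn from $n$ recurring $m$-arms has minimax regret $\tilde\Theta(\min\{mT,\sqrt{(nmK+SK+Sm^2)T}\})$ (Theorem IV.1).

### D. Organization of the Paper

Section II defines the three games. Section III presents the reduction and its optimality. Section IV treats switching strategies, and Section V concludes. The rounding procedure and the longer proofs are in the appendices.

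## II. Problem Description

We write $[n]=\{1,\dots,n\}$, $\mathbf 1_A$ for the indicator vector of $A$, and $\circ$ for the entrywise product. The feasible $m$-arms form the set $\mathcal M$ of bases of a matroid of rank $m\ge1$ on $[K]$. The usual MAB-MP problem is the case in which $\mathcal M$ contains all sets of size $m$. Let $\mathcal P=\operatorname{conv}\{\mathbf 1_A:A\in\mathcal M\}$.

In round $t$, expert $i\in[N]$ gives the advice $\xi^i(t)\in\mathcal P$. We write $Z(t)=(\xi^1(t),\dots,\xi^N(t))$. An *expert structure* is a known nonempty set of admissible sequences $(Z(1),\dots,Z(T))$. It is *stationary* if it equals $\mathcal Z^T$ for a fixed set $\mathcal Z\subseteq\mathcal P^N$. For example, every finite policy class with adversarial contexts gives a stationary structure.

A learner maps its past observations and the current advice to a distribution over actions. Adversaries are randomized and adaptive. They choose the advice and the gains as a function of the whole past, before the current action is drawn. We compare three games.

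**The semi-bandit game.** The adversary chooses $Z(t)$ and $x(t)\in[0,1]^K$. The learner sees $Z(t)$, plays $U(t)\in\mathcal M$, and observes $x_j(t)$ for $j\in U(t)$. Its regret against expert $i$ and the value of the game are

$$R_i(T)=\sum_{t=1}^T\langle \xi^i(t)-\mathbf 1_{U(t)},x(t)\rangle,\qquad V_{\rm semi}(T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_i\ \mathbb E R_i(T).$$

**The full-information game.** The learner sees $Z(t)$, deterministically outputs $p(t)\in\mathcal P$, and then sees a whole gain vector $g(t)\in[0,1]^K$. Its regret is $\sum_t\langle\xi^i(t)-p(t),g(t)\rangle$. We denote the minimax regret by $V_{\rm full}(T)$.

**The single-play game.** This is the usual bandit problem with expert advice [20]. Each round is replaced by $L$ steps, during which expert $i$ advises the probability vector $\xi^i(t)/m$. At each step, the adversary chooses a new gain vector $y\in[0,1]^K$. The learner draws one arm $I$ and observes $y_I$. Its regret is the sum over all steps of $\langle\xi^i(t)/m,y\rangle-y_I$. For $L=m$, we define the value $V_{\rm one}(T)$ in the same way as $V_{\rm semi}(T)$.

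All three values are nonnegative, since the gains may be zero. Moreover,

$$V_{\rm full}(T)\le V_{\rm semi}(T).\tag{2}$$

Indeed, a full-information learner can output the expected action of any semi-bandit learner run on the sequence seen so far.

## III. MAB-MP with Structured Expert Advice

Let $\mathsf F$ be a full-information algorithm and $\mathsf B$ a single-play algorithm. We cannot simply follow $\mathsf B$. It may repeat an arm, and it needs feedback after every play, while we must commit to $m$ distinct arms at once.

We therefore play the vector $p$ proposed by $\mathsf F$, and afterwards replay the round to $\mathsf B$ one arm at a time. Whenever $\mathsf B$ gives an arm $j$ a probability above $p_j/m$, we charge it a unit *toll* on that arm. The tolls are then passed to $\mathsf F$ as gains. Thus $\mathsf F$ decides what is played without ever seeing a real gain.

The replay needs a rounding procedure that lists the selected arms almost as if they were independent draws from $p/m$. We call a listed arm $J_s$ *new* if $J_s\notin\{J_1,\dots,J_{s-1}\}$.

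**Lemma III.1.** *Given $p\in\mathcal P$, the procedure ExchangeRound performs $L$ iterations and outputs $U\in\mathcal M$, arms $J_1,\dots,J_L$ and vectors $\alpha_1,\dots,\alpha_L\in[0,1]^K$. The vector $\alpha_s$ is determined before iteration $s$, and $J_s$ is drawn in iteration $s$. For all $s$ and $j$:*

1. *$\mathbb E\mathbf 1_U=p$ and $J_s\in U$.*
2. *Given the earlier iterations, $\Pr[J_s=j\text{ and }J_s\text{ is new}]=\alpha_{s,j}\,p_j/m$.*
3. *$\mathbb E\alpha_{s,j}=(1-1/m)^{s-1}$.*

*Proof.* See Appendix A. ∎

**Algorithm 1: Toll.MP**

*Parameters:* the algorithms $\mathsf F$, $\mathsf B$ and an integer $L\in[m]$. In each round $t$:

1. Pass the advice to $\mathsf F$, receive $p=p(t)$, and set $a=p/m$.
2. Obtain $U(t)$, $J_1,\dots,J_L$ and $\alpha_1,\dots,\alpha_L$ from ExchangeRound.
3. Play $U(t)$ and observe the losses $\ell_j=1-x_j(t)$ for $j\in U(t)$.
4. For $s=1,\dots,L$:
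   - Pass the advice $Z(t)/m$ to $\mathsf B$ and receive its arm distribution $b_s$.
   - For all $j$, set $\tau_{s,j}=\mathbb 1[b_{s,j}>a_j]$ and $r_{s,j}=\alpha_{s,j}\min\{a_j,b_{s,j}\}$.
   - If $J_s$ is new, set $M_s=1$ with probability $\min\{1,b_{s,J_s}/a_{J_s}\}$. In all other cases set $M_s=0$.
   - If $M_s=1$, set $I_s=J_s$. Otherwise draw $I_s$ with probabilities proportional to $b_s-r_s$.
   - Tell $\mathsf B$ that it played $I_s$ and gained $1-\frac12(\tau_{s,I_s}+M_s\ell_{I_s})$.
5. Give $\mathsf F$ the gain vector $g(t)=\frac1L\sum_s\tau_s$.

The algorithm uses only observed losses, because $M_s=1$ implies $I_s\in U(t)$. When every $m$-arm is feasible, it needs $O(Km^2)$ time per round in addition to one call of $\mathsf F$ and $L$ calls of $\mathsf B$.

When $M_s=0$, we hide the real loss from $\mathsf B$. The next lemma shows that the tolls pay for the losses hidden because $b_s$ differs from $a$.

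**Lemma III.2.** *Let $a,b,u$ be probability vectors and let $\alpha,\ell\in[0,1]^K$. Put $\tau_j=\mathbb 1[b_j>a_j]$ and $\kappa_j=\alpha_j\min\{a_j,b_j\}/b_j$, with $0/0=0$. Then*

$$\langle a-u,\alpha\circ\ell\rangle\le\langle b-u,\tau+\kappa\circ\ell\rangle+\langle u-a,\tau\rangle.\tag{3}$$

*Proof.* Since $\sum_j(a_j-b_j)_+=\sum_j(b_j-a_j)_+=\langle b-a,\tau\rangle$, we have

$$\langle a,\alpha\circ\ell\rangle\le\sum_j\alpha_j\ell_j\min\{a_j,b_j\}+\sum_j(a_j-b_j)_+=\langle b,\kappa\circ\ell\rangle+\langle b-a,\tau\rangle.$$

Since $\kappa_j\le\alpha_j$, we also have $-\langle u,\alpha\circ\ell\rangle\le-\langle u,\kappa\circ\ell\rangle$. Adding the two inequalities gives (3). ∎

For $u=\xi^i(t)/m$, the two terms on the right of (3) account for the regrets of $\mathsf B$ and $\mathsf F$. This gives the reduction.

**Theorem III.1.** *Fix any expert structure and any $T$. Let $\gamma=1-(1-1/m)^L$.*

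*(a) Fix an expert $i$. Suppose that the regret of $\mathsf F$ against $i$ is always at most $R_{\mathsf F}$. Suppose also that the expected regret of $\mathsf B$ against $i$ is at most $R_{\mathsf B}$ for every adaptive adversary. Then Toll.MP satisfies*

$$\mathbb E R_i(T)\le\frac1\gamma\Big(\frac Lm R_{\mathsf F}+2R_{\mathsf B}\Big).$$

*In particular, the choice $L=m$ gives*

$$V_{\rm semi}(T)\le\frac e{e-1}\big(V_{\rm full}(T)+2V_{\rm one}(T)\big).\tag{4}$$

*(b) Let $L=m$. Suppose that the regret of $\mathsf F$ against all experts is always at most $R_{\mathsf F}$. Suppose also that, for every adaptive adversary, the regret of $\mathsf B$ against all experts is at most $R_{\mathsf B}$ with probability at least $1-\delta$. Then, with probability at least $1-2\delta$,*

$$\max_iR_i(T)\le\frac e{e-1}\Big(3R_{\mathsf F}+2R_{\mathsf B}+8m\sqrt{T\ln(1/\delta)}\Big).$$

*Proof.* See Appendix B. ∎

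The advice shown to $\mathsf B$ has entries at most $1/m$. This reduces the variance of importance weighting by a factor $m$, which cancels the $m$-fold increase in the number of steps.

**Corollary III.1.** *For every expert structure, every $T$ and every $\epsilon\in(0,1]$,*

$$V_{\rm full}(T)\le V_{\rm semi}(T)\le(1+\epsilon)\Big(V_{\rm full}(T)+\sqrt{8KT\ln N/\epsilon}\Big).\tag{5}$$

*Moreover, any full-information algorithm with regret at most $R_{\mathsf F}$ yields a semi-bandit algorithm such that, with probability at least $1-2\delta$,*

$$\max_iR_i(T)\le5R_{\mathsf F}+23\sqrt{KT\ln(2N/\delta)}+13m\sqrt{T\ln(1/\delta)}.\tag{6}$$

*Proof.* See Appendix B. ∎

Hence, whenever $V_{\rm full}\gg\sqrt{KT\ln N}$, observing only the played arms does not even change the leading constant of the minimax regret.

We next show that the reduction cannot be improved by more than a constant. Given (2), it remains to compare $V_{\rm semi}$ with $V_{\rm one}$. A direct simulation fails here. A semi-bandit learner may correlate its $m$ arms arbitrarily, and a single-play adversary could exploit this correlation if the arms were played one at a time.

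**Theorem III.2.** *For every $N$ and every nonempty $\mathcal Z\subseteq\mathcal P^N$, the stationary structure $\mathcal Z^T$ satisfies*

$$\limsup_{T\to\infty}\frac{V_{\rm one}(T)}{\sqrt T}\le4\liminf_{T\to\infty}\frac{V_{\rm semi}(T)}{\sqrt T}.\tag{7}$$

*Moreover, both inequalities in (1) hold for all sufficiently large $T$.*

*Proof.* See Appendix C. ∎

**Remark III.1.** For unstructured experts, exponential weighting has $R_{\mathsf F}=O(m\sqrt{T\ln N})$, so (5) contains the rate of [2].

Now suppose, as in [1], that each expert is the sum of a fixed set of $m$ out of $N_r$ observed probability vectors. Component Hedge [7], run on the convex hull of these sets, has $R_{\mathsf F}=O(m\sqrt{T\ln(eN_r/m)})$. The expected regret of Toll.MP is then

$$O\Big(m\sqrt{T\ln(eN_r/m)}+\sqrt{KT\ln N}\Big).$$

Since $\ln N\le m\ln(eN_r/m)$, this is never worse than the rate of Exp4.MP. It is of smaller order when $m\ll K$ and $\ln N\ll m\ln N_r$.

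**Remark III.2.** Inequality (4) fails for general action sets. Let the actions and the experts be the same $K/m\ge2$ disjoint $m$-arms. Equal gains inside each $m$-arm give a $(K/m)$-armed bandit with gains in $[0,m]$. By [20], $V_{\rm semi}=\Omega(\sqrt{mKT})$ for $T\ge K/m$. On the other hand, $V_{\rm full}+V_{\rm one}=O((m+\sqrt K)\sqrt{T\ln K})$ by exponential weighting and Lemma B.1. For $m=\sqrt K$, the ratio is $\Omega(K^{1/4}/\sqrt{\ln K})$.

## IV. Competing Against Recurring Switching Strategies

In this section every $m$-arm is feasible. The experts are all sequences of $m$-arms that have at most $S$ constant segments and use at most $n$ distinct $m$-arms. This is the long-term memory model of Bousquet and Warmuth [21].

The rate $\tilde O(\sqrt{mSKT})$ of [1] does not benefit from a small $n$. With a single play, the standard memory algorithms improve only its logarithmic factor [22]. With multiple plays, the improvement is polynomial.

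**Theorem IV.1.** *Let $m\le K/2$ and $2\le n\le S\le T$, and define*

$$\Phi=\min\Big\{mT,\ \sqrt{(nmK+SK+Sm^2)\,T}\Big\}.$$

*There are universal constants $c_1,c_2>0$ such that*

$$c_1\Phi\le V_{\rm semi}(T)\le c_2\Phi\sqrt{\ln(KT)}.$$

*For each $\delta\in(0,1)$, an instance of Toll.MP ensures $\max_iR_i(T)\le c_2\Phi\sqrt{\ln(KT/\delta)}$ with probability at least $1-\delta$.*

*Proof.* See Appendix D. ∎

Thus a new $m$-arm contributes $mK$ under the square root, while a return to an old one contributes only $K+m^2$. In the sublinear regime, the improvement over $\sqrt{mSKT}$ is of order $\sqrt{\min\{S/n,\ m,\ K/m\}}$, which can be as large as $K^{1/4}$.

## V. Concluding Remarks

We have shown that the MAB-MP problem with expert advice decomposes into a full-information problem and a single-play problem. An expert structure can be exploited separately in each of them. In long games with a stationary structure, no other method gains more than a constant factor in expected regret.

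Two limitations remain. The proof of Theorem III.2 uses compactness, so it gives no explicit bound on the horizon from which the lower bound in (1) holds. Also, the reduction is only as efficient as its base learners, and the single-play learner in Corollary III.1 and Theorem IV.1 keeps one weight per expert.

## Appendix A

### A. Exchange Rounding

We use Brualdi's theorem [23]. For any two bases $A',A$ of a matroid, there is a bijection $\pi_{A',A}:A'\to A$ that is the identity on $A'\cap A$ and makes $(A\setminus\{\pi_{A',A}(j)\})\cup\{j\}$ a basis for every $j\in A'$. We fix one such bijection for each pair.

**Algorithm 2: ExchangeRound**

1. Write $p=\sum_kw_k\mathbf 1_{A_k}$ with at most $K$ sets $A_k\in\mathcal M$ and positive weights summing to one.
2. For $s=1,\dots,L$:
   - Let $q_s=\sum_kw_k\mathbf 1_{A_k}$.
   - If $p_j>0$, set $\alpha_{s,j}=(q_{s,j}/p_j)\,\mathbb 1[j\notin\{J_1,\dots,J_{s-1}\}]$. If $p_j=0$, set $\alpha_{s,j}=(1-1/m)^{s-1}$.
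   - Draw $k'\sim w$, put $A'=A_{k'}$, and draw $J_s$ uniformly from $A'$.
   - Replace every $A_k$ by $(A_k\setminus\{\pi_{A',A_k}(J_s)\})\cup\{J_s\}$.
3. Draw $k\sim w$ and output $U=A_k$.

*Proof of Lemma III.1.* Condition on the iterations before $s$. Then $\Pr[J_s=j]=q_{s,j}/m$. This proves property 2, because an arm with $p_j=0$ never belongs to any $A_k$.

The arm removed from $A_k$ is uniform on $A_k$, since $\pi_{A',A_k}$ is a bijection. The expected change of $\mathbf 1_{A_k}$ is therefore $(q_s-\mathbf 1_{A_k})/m$. Averaging with the weights $w_k$ shows that $(q_s)$ is a martingale. Hence $\mathbb E\mathbf 1_U=p$.

After iteration $s$, the arm $J_s$ lies in every $A_k$. An arm that lies in every $A_k$ is fixed by all the bijections, so it is never lost. This proves property 1.

The coordinate $q_{s,j}$ can increase only when $j$ is drawn. Hence $\alpha_{s,j}\le1$. If $j$ has not been drawn before iteration $s$, then $q_{s+1,j}=1$ on the event $J_s=j$. The martingale property therefore gives, conditionally,

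$$\mathbb E\big[q_{s+1,j}\mathbb 1[J_s\ne j]\big]=q_{s,j}-\Pr[J_s=j]=(1-1/m)\,q_{s,j}.$$

Property 3 follows by induction from $\alpha_{1,j}=1$. ∎

### B. Implementation

Suppose that every $m$-arm is feasible. Place consecutive half-open intervals of lengths $p_1,\dots,p_K$ on $[0,m)$. For $\omega\in[0,1)$, take the arms whose intervals contain $\omega,\omega+1,\dots,\omega+m-1$. A uniform $\omega$ gives the required decomposition into at most $K$ sets.

For $\pi_{A',A}$, match $A'\setminus A$ to $A\setminus A'$ in increasing order. Each iteration then takes $O(Km)$ time. For a general matroid with an independence oracle, the decomposition is computable in polynomial time [24], and each bijection is a bipartite matching.

## Appendix B

### Proof of Theorem III.1

*Step 1: $\mathsf B$ faces a valid adversary.* The rounding procedure uses no variable of the replay, and replay step $s$ uses only its first $s$ iterations. We may therefore interleave iteration $s$ with replay step $s$ without changing the joint law.

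Let $\mathcal H_s$ contain everything generated before this pair of operations, including the advice and the whole vector $\ell=\mathbf 1-x(t)$. It determines $b_s,\alpha_s,\tau_s$ and $\kappa_{s,j}=r_{s,j}/b_{s,j}$, where $0/0=0$. Property 2 of Lemma III.1 gives

$$\Pr[I_s=j,\ M_s=1\mid\mathcal H_s]=r_{s,j}.$$

The rule for $M_s=0$ then gives

$$\Pr[I_s=j,\ M_s=0\mid\mathcal H_s]=b_{s,j}-r_{s,j}.$$

Thus $I_s\sim b_s$, and given $I_s=j$, the variable $M_s$ is Bernoulli with mean $\kappa_{s,j}$.

For the analysis, define a vector $W_s$ by setting $W_{s,I_s}=M_s$ and drawing independent $W_{s,j}\sim\mathrm{Ber}(\kappa_{s,j})$ for $j\ne I_s$. Given $\mathcal H_s$, the law of $W_s$ is the same product law for every value of $I_s$. Hence $W_s$ and $I_s$ are conditionally independent. Put

$$\lambda_s=\tau_s+W_s\circ\ell,\qquad\bar\lambda_s=\tau_s+\kappa_s\circ\ell,\qquad y_s=\mathbf 1-\lambda_s/2\in[0,1]^K.$$

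We obtain the same joint law by drawing first $W_s$, then $I_s\sim b_s$, and finally rounding iteration $s$ from its conditional law. In this order, everything except the draw of $I_s$ is the private computation of an adaptive adversary. It fixes $y_s$ before $\mathsf B$ plays, and $\mathsf B$ receives exactly $y_{s,I_s}$. The guarantee of $\mathsf B$ therefore applies.

Write $\xi=\xi^i(t)$ and $u=\xi/m$. The regret of $\mathsf B$ at step $s$ is $\frac12(\lambda_{s,I_s}-\langle u,\lambda_s\rangle)$, and its conditional mean is $\frac12\langle b_s-u,\bar\lambda_s\rangle$.

*Step 2: expected regret.* Let $\bar\alpha=\frac1m\sum_{s=1}^L\alpha_s$. Summing (3) over $s$ gives

$$\langle p-\xi,\bar\alpha\circ\ell\rangle\le\sum_s\langle b_s-u,\bar\lambda_s\rangle+\frac Lm\langle\xi-p,g(t)\rangle.\tag{8}$$

Let $\mathbb E_t$ denote expectation given the earlier rounds, $Z(t)$ and $x(t)$. Lemma III.1 gives $\mathbb E_t\bar\alpha=\gamma\mathbf 1$ and $\mathbb E_t\mathbf 1_{U(t)}=p$. Both $p$ and $\xi$ have coordinate sum $m$. The left side of (8) thus has conditional mean

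$$\gamma\langle p-\xi,\ell\rangle=\gamma\,\mathbb E_t\langle\xi-\mathbf 1_{U(t)},x(t)\rangle.$$

Summing over $t$ and taking expectations proves (a). For $L=m$ we have $\gamma\ge1-1/e$, and choosing $\mathsf F$ and $\mathsf B$ arbitrarily close to optimal gives (4).

*Step 3: high probability.* Let $L=m$ and define

$$d(t)=(\bar\alpha-\gamma\mathbf 1)\circ\ell+\frac1m\sum_s(\lambda_s-\bar\lambda_s).$$

Then $\mathbb E_td(t)=0$. Since $0\le\kappa_{s,j}\le\alpha_{s,j}\le1$,

$$d_j(t)=\ell_j\Big(\frac1m\sum_s(\alpha_{s,j}-\kappa_{s,j}+W_{s,j})-\gamma\Big)\in[-\gamma,\,2-\gamma].$$

We control this martingale uniformly over the experts by a regret inequality, as in [25]. For the analysis only, run a second copy of $\mathsf F$ on the gains $(d(t)+\gamma\mathbf 1)/2$. Its outputs $f(t)$ are predictable and satisfy

$$\sum_t\langle\xi^i(t)-f(t),d(t)\rangle\le2R_{\mathsf F}\quad\text{for all }i.$$

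Rearranging (8) gives

$$\gamma\langle\mathbf 1_{U(t)}-\xi,\ell\rangle\le\sum_s\big(\lambda_{s,I_s}-\langle u,\lambda_s\rangle\big)+\langle\xi-p,g(t)\rangle+\langle\xi-f(t),d(t)\rangle+D_t,$$

where

$$D_t=\langle f(t),d(t)\rangle+\big(\gamma\langle\mathbf 1_{U(t)},\ell\rangle-\langle p,\bar\alpha\circ\ell\rangle\big)+\sum_s\big(\langle b_s,\bar\lambda_s\rangle-\lambda_{s,I_s}\big).$$

The variable $D_t$ does not depend on $i$. It satisfies $\mathbb E_tD_t=0$ and $|D_t|\le2m+m+2m=5m$. By Azuma's inequality, $\sum_tD_t\le8m\sqrt{T\ln(1/\delta)}$ with probability at least $1-\delta$.

With probability at least $1-\delta$, the other three terms sum over $t$ to at most $2R_{\mathsf B}+R_{\mathsf F}+2R_{\mathsf F}$ for all $i$. A union bound proves (b). ∎

The next lemma combines the variance bound of [9] with the implicit exploration of [26].

**Lemma B.1.** *In the single-play game, there is an algorithm with expected regret at most $\sqrt{2(K/m)LT\ln N}$ against each expert. For $L=m$, there is an algorithm whose regret against all experts is at most $7\sqrt{KT\ln(2N/\delta)}$ with probability at least $1-\delta$.*

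*Proof.* Write $u^i=\xi^i/m$, and let $\ell=\mathbf 1-y$ be the loss vector of the current step. Draw $I$ from $b=\sum_i\mu_iu^i$, where $\mu$ is the exponential-weights distribution with rate $\eta$ for the estimates

$$\hat\ell_i=\frac{u^i_I\,\ell_I}{b_I+\beta}.$$

Since $u^i_j\le1/m$, we have $\sum_i\mu_i\hat\ell_i^2\le1/(m(b_I+\beta))$. The standard inequality for exponential weights with nonnegative losses gives

$$\sum\big(\langle\mu,\hat\ell\rangle-\hat\ell_i\big)\le\frac{\ln N}\eta+\frac\eta{2m}\sum\frac1{b_I+\beta},\tag{9}$$

where the sums run over all steps.

For $\beta=0$, the estimates are unbiased and $\mathbb E[1/b_I]\le K$. Optimizing $\eta$ proves the first claim.

For the second claim, take $\beta=\eta/m$. Put $\Lambda=\ln(2N/\delta)$ and $\omega=\beta/(b_I+\beta)$. With $\zeta=mu^i_I\ell_I\in[0,1]$,

$$\eta\hat\ell_i\le\frac{\beta\zeta}{b_I+\beta\zeta}\le\ln\Big(1+\frac{\beta\zeta}{b_I}\Big).$$

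Conditionally on the past and on $\ell$, we obtain

$$\mathbb Ee^{\eta\hat\ell_i}\le1+\eta\langle u^i,\ell\rangle\le e^{\eta\langle u^i,\ell\rangle},\qquad\mathbb Ee^\omega\le1+2\,\mathbb E\omega\le e^{2\beta K}.$$

Apply Markov's inequality to the resulting $N+1$ supermartingales. With probability at least $1-\delta$,

$$\sum\big(\hat\ell_i-\langle u^i,\ell\rangle\big)\le\Lambda/\eta\ \text{ for all }i,\qquad\sum\omega\le2\eta KT+\Lambda.$$

We have $\ell_I\le\langle\mu,\hat\ell\rangle+\omega$, and the last term of (9) equals $\frac12\sum\omega$. The regret is therefore at most $2\Lambda/\eta+3\eta KT+\frac32\Lambda$.

Taking $\eta=\sqrt{\Lambda/(KT)}$ proves the claim when $\Lambda\le KT$. Otherwise the trivial bound $mT$ suffices. ∎

### Proof of Corollary III.1

The lower bound in (5) is (2). For the upper bound, take $L=\lceil\epsilon m\rceil$. Then

$$\gamma\ge\frac Lm\Big(1-\frac{L-1}{2m}\Big)\ge\frac Lm\Big(1-\frac\epsilon2\Big)\ge\frac L{m(1+\epsilon)}.$$

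Theorem III.1(a) and Lemma B.1 bound the expected regret by $(1+\epsilon)\big(R_{\mathsf F}+\sqrt{8(m/L)KT\ln N}\big)$, which proves (5). Theorem III.1(b) and Lemma B.1 give (6). ∎

## Appendix C

### Proof of Theorem III.2

We extract a concave function from the semi-bandit game, show that it satisfies a curvature inequality, and use it to regularize a single-play algorithm.

We use two facts about concave functions on an open convex set.

- A uniformly bounded sequence of such functions has a locally uniformly convergent subsequence [27, Theorem 10.9].
- By Alexandrov's theorem, a concave function $w$ has a second-order Taylor expansion at almost every point, with some Hessian $-H\preceq0$. The distributional Hessian of $-w$ is a positive semidefinite matrix-valued measure whose absolutely continuous part has density $H$ [28, Sections 6.3 and 6.4].

The case $N=1$ is trivial, so let $N\ge2$. Let $\Delta$ be the probability simplex in $\mathbb R^N$, let $\Delta^\circ$ be its relative interior, and let $\mathcal T=\{v:\sum_iv_i=0\}$. Derivatives are taken along $\mathcal T$, and we write $H[v]=v^\top Hv$. For $Z\in\mathcal Z$, put

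$$z_j=(\xi^1_j,\dots,\xi^N_j)\in[0,1]^N,\qquad p_j(\mu)=\langle\mu,z_j\rangle.$$

Let $c=\liminf_TV_{\rm semi}(T)/\sqrt T$. It is finite by (5) and exponential weighting.

*Step 1: a value function.* Fix $T$, and put $h=T^{-1/2}$, $V=V_{\rm semi}(T)+1$ and $c_T=hV$. Consider the semi-bandit game without a horizon, in which the adversary stops at a bounded stopping time $\sigma\ge0$. For a learner $\mathsf A$, define

$$\rho_i(\mathsf A)=\sup_{\text{adversary}}\mathbb E\big[R_i(\sigma)-V\sigma/T\big]\ge0.$$

Suppose that $\mathsf A$ restarts, every $T$ rounds, an algorithm with expected regret at most $V$. Each started block contributes at most $V$ in conditional expectation, because an unfinished block can be padded with zero gains. There are at most $1+\sigma/T$ started blocks. Hence $\rho_i(\mathsf A)\le V$ for all $i$.

Consequently, the function

$$w_T(\mu)=h\inf_{\mathsf A}\sum_i\mu_i\rho_i(\mathsf A)$$

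is concave on $\Delta^\circ$ and takes values in $[0,c_T]$.

Fix $\mu\in\Delta^\circ$ and $Z\in\mathcal Z$. Choose $\mathsf A$ with $h\sum_i\mu_i\rho_i(\mathsf A)\le w_T(\mu)+h^3$. Let $\nu$ be the law of its first action when the advice is $Z$.

Let $Q_1,\dots,Q_N$ be any distributions of full support on $\{0,1\}^K$. They may depend on $\nu$. To bound $\rho_i(\mathsf A)$ from below, let the adversary first use $Z$ and $x\sim Q_i$. After the observation $o=(U,x_U)$, let it play almost optimally against the continuation $\mathsf A_o$ of the learner. There are finitely many observations, so

$$\rho_i(\mathsf A)\ge\mathbb E_i\langle\xi^i-\mathbf 1_U,x\rangle-V/T+\mathbb E_i\,\rho_i(\mathsf A_o).$$

Now draw $i\sim\mu$, and let $\mu'$ be the posterior law of $i$ given $o$. Averaging and multiplying by $h$ gives

$$w_T(\mu)+h^3\ge h\,\mathbb E\langle\xi^i-\mathbf 1_U,x\rangle-h^2c_T+\mathbb E\,w_T(\mu').\tag{10}$$

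*Step 2: a curvature inequality.* Pass to a subsequence along which $c_T\to c$ and $w_T\to w$ locally uniformly. The limit $w$ is concave, with $0\le w\le c$.

Let $\mu^0$ be a point at which $w$ has a second-order expansion, with Hessian $-H$. We claim that, for all $Z\in\mathcal Z$ and $v_1,\dots,v_K\in\mathcal T$,

$$\sum_j\Big(\langle z_j,v_j\rangle-p_j(\mu^0)\,H[v_j]\Big)\le2c.\tag{11}$$

Fix $\beta\in(0,1/2)$. Let $\phi$ be the second-order Taylor polynomial of $w$ at $\mu^0$, minus $\frac\beta2\|\mu-\mu^0\|_2^2$. Its Hessian is $-H_\beta$, where $H_\beta=H+\beta\,\mathrm{Id}$.

On a small closed ball $\mathcal B\subset\Delta^\circ$ centered at $\mu^0$, the function $w-\phi$ has its unique minimum at $\mu^0$. Let $\mu=\mu^T$ minimize $w_T-\phi$ on $\mathcal B$. Uniform convergence implies $\mu^T\to\mu^0$.

We apply (10) at $\mu$. Let $q$ be the vector of marginals of $\nu$, and let $p=p(\mu)$. Let $s_j\in\{-1,1\}$ be the sign of $p_j-q_j$, chosen arbitrarily at ties. Put $\theta_{ij}=(v_j)_i/\mu_i$. Under $Q_i$, let the gains be independent with

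$$\Pr[x_j=1]=\tfrac12(1+\beta s_j+h\theta_{ij}).$$

These probabilities lie in $(0,1)$ for large $T$. Since $\sum_i\mu_i\theta_{ij}=0$ and $\sum_jp_j=\sum_jq_j=m$,

$$\mathbb E\langle\xi^i-\mathbf 1_U,x\rangle=\frac\beta2\|p-q\|_1+\frac h2\sum_j\langle z_j,v_j\rangle.\tag{12}$$

Let $Q_0$ be the law obtained with $\theta=0$. Define $\chi_j=1/(1+\beta s_j)$ if $x_j=1$, and $\chi_j=-1/(1-\beta s_j)$ otherwise. Under $Q_0$, the $\chi_j$ are independent of each other and of $U$, with mean $0$ and variance $1/(1-\beta^2)$.

The likelihood ratio of the observation under $Q_i$ relative to $Q_0$ is $\prod_{j\in U}(1+h\theta_{ij}\chi_j)$. Its average over $i\sim\mu$ is $1+O(h^2)$. Here and below, the implied constants do not depend on $T$ or $\nu$. By Bayes' rule,

$$\mu'-\mu=h\sum_{j\in U}\chi_jv_j+O(h^2).$$

In particular, $\mu'\in\mathcal B$ for large $T$. The choice of $\mu$ and the identity $\mathbb E\mu'=\mu$ now give

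$$\mathbb E\,w_T(\mu')-w_T(\mu)\ge\mathbb E\,\phi(\mu')-\phi(\mu)=-\frac{h^2}{2(1-\beta^2)}\sum_jq_jH_\beta[v_j]+O(h^3).\tag{13}$$

The leading term depends on $\nu$ only through its marginals, so correlating the arms does not help the learner. Substituting (12) and (13) into (10) and dividing by $h^2/2$, we get

$$\frac\beta h\|p-q\|_1+\sum_j\Big(\langle z_j,v_j\rangle-\frac{q_jH_\beta[v_j]}{1-\beta^2}\Big)\le2c_T+O(h).$$

For large $T$, we have $\beta/h\ge\max_jH_\beta[v_j]/(1-\beta^2)$. The left side is then at least its value at $q=p$. Letting $T\to\infty$ along the subsequence, and then $\beta\to0$, proves (11).

If $c=0$, then $w=0$ and $H=0$. In this case (11) forces every $z_j$ to be a constant vector. All experts always agree, all three values are zero, and the theorem holds. From now on, let $c>0$.

*Step 3: smoothing.* Let $Y$ have a smooth density with compact support in $\Delta^\circ$. For $\delta\in(0,1)$, define

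$$\psi_0(\mu)=-\mathbb E\,w\big((1-\delta)\mu+\delta Y\big).$$

This function is convex, takes values in $[-c,0]$, and is smooth on a neighborhood of $\Delta$ in its affine hull. Dropping the singular part of the distributional Hessian gives

$$\nabla^2\psi_0(\mu)\succeq(1-\delta)^2\,\mathbb E\,H\big((1-\delta)\mu+\delta Y\big).$$

Call arm $j$ *heavy* if $p_j(\mu)\ge\sqrt\delta$, and *light* otherwise. For a heavy arm,

$$p_j\big((1-\delta)\mu+\delta Y\big)\le p_j(\mu)+\delta\le(1+\sqrt\delta)\,p_j(\mu).$$

Apply (11) at the point $(1-\delta)\mu+\delta Y$, with $v_j=0$ for the light arms, and average over $Y$. With $C_\delta=(1+\sqrt\delta)/(1-\delta)^2$, we obtain

$$\sum_{j\text{ heavy}}\Big(\langle z_j,v_j\rangle-C_\delta\,p_j(\mu)\,\nabla^2\psi_0(\mu)[v_j]\Big)\le2c\tag{14}$$

for all $\mu\in\Delta$, $Z\in\mathcal Z$ and $v_j\in\mathcal T$.

*Step 4: a single-play algorithm.* For $\epsilon>0$, let $\psi(\mu)=\psi_0(\mu)-4\epsilon\sum_i\sqrt{\mu_i}$, and let $D_\psi$ be its Bregman divergence. The added term has Hessian $\epsilon\operatorname{diag}(\mu_i^{-3/2})\succeq\epsilon\,\mathrm{Id}$.

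We run mirror descent from the minimizer of $\psi$. At each step, draw $I$ from $p(\mu)/m$, observe $\ell_I=1-y_I$, and set

$$\hat\ell=\frac{\ell_I\,z_I}{p_I(\mu)},\qquad\mu^+=\arg\min_{\tilde\mu\in\Delta}\big\{\eta\langle\tilde\mu,\hat\ell\rangle+D_\psi(\tilde\mu,\mu)\big\}.$$

The iterates stay in $\Delta^\circ$, because the square root has infinite slope at zero. Hence $\hat\ell_i$ is an unbiased estimate of $\langle\xi^i/m,\mathbf 1-y\rangle$.

The range of $\psi$ is at most $c+4\epsilon\sqrt N$. The three-point identity for $D_\psi$ therefore bounds the expected regret by

$$\frac{c+4\epsilon\sqrt N}\eta+\sum_{\text{steps}}\mathbb E\,\Gamma,\qquad\text{where }\ \Gamma=\langle\mu-\mu^+,\hat\ell\rangle-\frac{D_\psi(\mu^+,\mu)}\eta.\tag{15}$$

We have $\Gamma\ge0$, since $\tilde\mu=\mu$ is feasible in the update. Fix a step and write $p_j=p_j(\mu)$. For $p_j>0$, let $\Gamma_j$ and $d_j$ be the values of $\Gamma$ and $\mu-\mu^+$ when $I=j$. The conditional mean of $\Gamma$ is $\frac1m\sum_jp_j\Gamma_j$.

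For a light arm, we use $\hat\ell\ge0$ and $D_\psi(\mu^+,\mu)\ge\frac\epsilon2\sum_i\mu_i^{-3/2}(\mu_i-\mu_i^+)_+^2$. Maximizing in each coordinate gives

$$\Gamma_j\le\frac\eta{2\epsilon}\sum_i\mu_i^{3/2}\hat\ell_i^2\le\frac\eta{2\epsilon p_j^2}\sum_i(\mu_i\xi^i_j)^{3/2}\le\frac\eta{2\epsilon\sqrt{p_j}}.$$

Thus $\sum_{j\text{ light}}p_j\Gamma_j\le\eta K\delta^{1/4}/(2\epsilon)$.

For a heavy arm, $\|\hat\ell\|_2\le\sqrt{N/\delta}$. The inequalities $\Gamma_j\ge0$ and $D_\psi(\mu^+,\mu)\ge\frac\epsilon2\|d_j\|_2^2$ then give $\|d_j\|_2\le2\eta\sqrt{N/\delta}/\epsilon$. The third derivatives of $\psi_0$ are bounded on $\Delta$. Hence, for all sufficiently small $\eta$, uniformly in $\mu$, $Z$ and $y$,

$$D_\psi(\mu^+,\mu)\ge\tfrac12\nabla^2\psi_0(\mu)[d_j]-O(\|d_j\|_2^3)+\tfrac\epsilon2\|d_j\|_2^2\ge\tfrac12\nabla^2\psi_0(\mu)[d_j].$$

Put $v_j=\ell_jd_j/(2\eta C_\delta)$. Since $\ell_j^2\le1$,

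$$p_j\Gamma_j\le\langle z_j,\ell_jd_j\rangle-\frac{p_j}{2\eta}\nabla^2\psi_0(\mu)[\ell_jd_j]=2\eta C_\delta\Big(\langle z_j,v_j\rangle-C_\delta\,p_j\nabla^2\psi_0(\mu)[v_j]\Big).$$

By (14), $\sum_{j\text{ heavy}}p_j\Gamma_j\le4\eta C_\delta c$.

There are $mT$ steps. Taking $\eta=1/(2\sqrt T)$ in (15) gives, for all large $T$,

$$\frac{V_{\rm one}(T)}{\sqrt T}\le2c+8\epsilon\sqrt N+2C_\delta c+\frac{K\delta^{1/4}}{4\epsilon}.$$

Letting $T\to\infty$, then $\delta\to0$, and then $\epsilon\to0$ proves (7).

Since $c>0$, it follows that $V_{\rm one}(T)\le5V_{\rm semi}(T)$ for all large $T$. Together with (2) and (4), this proves (1). ∎

## Appendix D

### Proof of Theorem IV.1

*Upper bound.* An expert is specified by a pool of $n$ sets, the starting times of its segments, and one pool index per segment. Hence $\ln N\le nm\ln K+S\ln(nT)$.

For $\mathsf F$, we follow [29]. We run entropic mirror descent with losses $\mathbf 1-g(t)$ on the set

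$$\mathcal P'=(1-1/T)\,\mathcal P+\frac m{KT}\mathbf 1\subseteq\mathcal P.$$

The relative entropy between any two points of $\mathcal P'$ is at most $m\ln(KT)$. On any interval of length $D$, the regret against a fixed point of $\mathcal P'$ is therefore at most $m\ln(KT)/\eta+\eta mD/2$.

Moving the comparator into $\mathcal P'$ costs at most $m$ in total. Summing over the segments and optimizing $\eta$ gives

$$R_{\mathsf F}\le m\sqrt{2ST\ln(KT)}+m.$$

Corollary III.1 and the trivial bound $mT$ now give both upper bounds.

*Lower bound.* Fix a learner. Let $k_0=\lfloor K/m\rfloor-1\ge K/(3m)$. For some $k\le k_0$, take disjoint $m$-arms $A_0,\dots,A_k$, and partition $A_1\cup\dots\cup A_k$ into $G$ groups. Divide the game into $P$ phases of length $D=\lfloor T/P\rfloor$, and give zero gains in the remaining rounds.

We use three configurations. In each, $C$ bounds the number of coins the learner observes per round.

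| Case | $P$ | $k$ | Groups | $G$ | Coins | $C$ |
|---|---|---|---|---|---|---|
| 1 | $n$ | $k_0$ | single arms | $k_0m$ | one per arm | $m$ |
| 2 | $S$ | $k_0$ | $A_1,\dots,A_k$ | $k_0$ | one per arm | $m$ |
| 3 | $S$ | $1$ | $A_1$ | $1$ | one shared by all of $A_1$ | $1$ |

Put $\epsilon=\frac14\min\{1,\sqrt{G/(CD)}\}$. For each phase, each group $g$ receives an independent fair bit $\beta_g\in\{0,1\}$, drawn before the game.

Recursively, let $\hat\beta_g(t)$ be the conditional mean of the current bit given the learner's observations before round $t$. In round $t$, the gains in group $g$ are given by fresh Bernoulli coins with mean

$$\tfrac12+\epsilon\big(\beta_g-\hat\beta_g(t)\big).$$

All other arms have gain $1/2$. Given the learner's observations, every arm has mean $1/2$. The learner therefore gains exactly $m/2$ per round in expectation.

We next bound what the learner finds out in one phase, conditionally on the earlier phases. Each coin has relative entropy at most $4\epsilon^2$ from a fair coin. By the chain rule, the mutual information between the bits and the observations of the phase is at most $4\epsilon^2CD$.

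The bits are independent, so the same bound holds for the sum of their individual mutual informations. By Pinsker's inequality, in every round of the phase,

$$\frac1G\sum_g\mathbb E\big(\hat\beta_g-\tfrac12\big)^2\le\frac{2\epsilon^2CD}G\le\frac18,\qquad\text{so}\qquad\frac1G\sum_g\mathbb E\,\hat\beta_g(1-\hat\beta_g)\ge\frac18.\tag{16}$$

Choose $l\in[k]$ uniformly and independently, and pair the arms of $A_l$ with those of $A_0$. In each phase, the comparator plays an arm of $A_l$ if the bit of its group is $1$, and plays its partner otherwise. In case 1, this strategy has at most $n$ segments. In cases 2 and 3, it has at most $S$ segments and uses only $A_0$ and $A_l$. It is therefore always one of the experts.

A pair whose first arm is in group $g$ has an expected gain that exceeds $1/2$ by

$$\epsilon\,\mathbb E\,\beta_g(\beta_g-\hat\beta_g)=\epsilon\,\mathbb E\,\hat\beta_g(1-\hat\beta_g).$$

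By (16) and $PD\ge T/2$, the expected regret is at least

$$\frac{\epsilon mPD}8\ge\frac{mT}{64}\min\Big\{1,\sqrt{\frac{GP}{CT}}\Big\}.$$

The maps $\hat\beta_g(t)$ are fixed functions of the observations. By averaging, we can thus fix $l$ and all the bits, which gives one adaptive adversary and one expert with at least this expected regret.

Up to constants and the cap $mT$, the three cases give $\sqrt{nmKT}$, $\sqrt{SKT}$ and $m\sqrt{ST}$. The largest of these is at least a constant times $\Phi$. ∎
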